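# Efficient Matchings Are Almost Never Unanimous in Large Balanced Random Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider $n$ children and $m$ foster homes, where each child carries two rankings of the homes: her caseworker's and an algorithm's. A placement is unanimous if no home beats it in both rankings. Highsmith (2024) built two fairness criteria on this idea, unanimity and unimprovability, and gave a four-child market in which the first conflicts with Pareto efficiency. We show that the conflict is typical. Let all homes be acceptable and all rankings be independent and uniform. If $n\le m=o(n^2)$, then with probability tending to one no efficient matching satisfies either criterion. When $m=n$, matchings satisfying either criterion have $O(\log^2 n)$ non-unanimous placements, while every efficient matching has at least $n^{1/6-\varepsilon}$. When $n/m$ tends to a limit below one and $m=o(n^2)$, the best efficient matching has $\Theta(n^2/m)$. The range is sharp at its upper end and sharp up to a factor of two at its lower end: if $m/n^2\to\infty$ or $n\ge(2+\varepsilon)m$, all three properties are compatible with probability tending to one.

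*Journal of Economic Literature Classification:* C78, D47

## 1 Introduction

An organization that consults both a human and an algorithm would like to avoid assignments that the two agree could be better. Highsmith (2024) formalizes this goal for foster care. Each child has a preference over homes, held by her caseworker, and an evaluation of homes, produced by an algorithm. A home is *unanimous* for her if no other home is better under both. His *unanimous* matchings place a maximal set of children in such homes. His *unimprovable* matchings admit no reallocation that helps one child under both rankings without giving another child a new objection.

Ideally, these matchings would also be Pareto efficient. Proposition 1 of that paper shows by example that efficiency and unanimity can be incompatible, and its Unanimous Top Trading Cycles mechanism therefore offers only a constrained form of efficiency. One example leaves much room for improvement. A better mechanism might deliver both properties in nearly all markets, or miss by only a handful of placements.

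We rule out both possibilities in large balanced markets where all homes are acceptable and all rankings are independent and uniform. With high probability, unanimous and unimprovable matchings have only $O(\log^2 n)$ non-unanimous placements (Proposition 1). Yet *every* efficient matching has at least $n^{1/6-\varepsilon}$ of them (Theorem 1). The bound binds a matchmaker who knows all rankings and has unlimited computing power.

A moderate surplus of homes does not help. With $n$ children and $m$ homes, the conflict holds throughout $n\le m=o(n^2)$, and it affects a constant fraction of children when $m/n$ tends to a finite limit above one. Scarcity does help. Once there are $2+\varepsilon$ children per home, some matching is efficient, unanimous, and unimprovable with high probability (Theorem 2).

The balanced case is delicate for the following informal reason. A child's $j$th choice is unanimous with probability $1/j$. Suppose that a serial dictatorship has $\delta m$ homes left, with $\delta$ small. The number of children who find a given home unanimous and prefer it to all other remaining homes has mean about $\sum_j(1-\delta)^{j-1}/j\approx\ln(1/\delta)$. Hence about $\delta m$ homes have no such child, which equals the number of homes left. Random fluctuations therefore decide whether the process gets stuck. Our main task is to show that it gets stuck even when the matchmaker may choose polynomially many exceptions with hindsight.

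*Literature Contribution*—The closest result is Highsmith's example. We know of no earlier estimate of how often the conflict arises in random markets or how large it is there. Biró and Gudmundsson (2021) show that maximizing a planner's objective over efficient matchings is NP-hard, whereas we bound the value of such an optimum. Frieze and Pittel (1995) study efficient allocations under random preferences, and Ashlagi, Kanoria, and Leshno (2017) show how sharply random markets can respond to imbalance. Ortega, Ziegler, Arribillaga, and Zhao (2024) prove that stable matchings are almost never efficient. Their question is the analogue of ours for stability, where it suffices to analyze the student-optimal stable matching. Here we must treat all efficient matchings at once.

Our proof borrows from the study of peeling processes. The obstruction that we use is a version of the stopping sets of coding theory (Di et al. 2002). The critical role of $\ln(1/\delta)$ is familiar from Luby (2002) and Darling and Norris (2005), and the latter also describe Brownian fluctuations at critical points. Lemma 3 adapts the one-vertex-at-a-time exposure of Scalia-Tomba (1985) and Janson et al. (2012). Those analyses start from seeds chosen without knowledge of the instance, and optimally chosen seeds can be much more effective (Feige, Krivelevich, and Reichman 2017). Our main technical step, Proposition 2, controls optimally chosen seeds at criticality by splicing two peeling processes together.

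*Paper Organization*—Section 2 gives the model. Section 3 states the results and the short proofs. Section 4 lists what remains open. The Appendix contains the longer proofs.

## 2 Preliminaries

There is a set $C$ of $n$ children and a set $H$ of $m$ homes. Child $c$ has a strict preference $\succ_c$ and a strict evaluation $>_c$ over $H$. Every pair is feasible, and both rankings put every home above remaining unplaced. A matching $\mu$ gives each child a home or $\varnothing$, and gives no home to two children.

### 2.1 Matching Desiderata

The definitions of efficiency, unanimity, and unimprovability are those of Highsmith (2024). A matching is *efficient* if no other matching is weakly better for all children under $\succ$ and strictly better for one. The *improvers* of $h$ for $c$ and the *unanimous homes* of $c$ are
$$I(c,h)=\{h' : h'\succ_c h\text{ and }h'>_c h\},\qquad H^*(c)=\{h\in H : I(c,h)=\varnothing\}.$$
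In particular, $I(c,\varnothing)=H$.

Let $\kappa(\mu)$ be the set of placed children, and let $I^*(\mu)$ be the set of children placed in unanimous homes. The matching $\mu$ is *unanimous* if no matching weakly enlarges both sets and strictly enlarges one. It is *improvable* if some $\mu'$ has $I(c,\mu'(c))\subseteq I(c,\mu(c))$ for all $c$ and $\mu'(c)\in I(c,\mu(c))$ for some $c$. Otherwise it is *unimprovable*.

We measure a matching by its *loss*, the number of non-unanimous placements:
$$\ell(\mu)=|\kappa(\mu)\setminus I^*(\mu)|.$$

### 2.2 Discussion: Random Markets

**In all asymptotic statements, the $2n$ rankings are independent and uniformly random, and $n,m\to\infty$.** This is the distribution in Highsmith's baseline simulation. By symmetry, our results also hold for efficiency with respect to the evaluations.

We write "w.h.p." for "with probability tending to one," and we put $\Lambda_j=\sum_{i\le j}1/i$ and $\Lambda=\Lambda_m$. Inequalities are asserted for sufficiently large markets. The letter $\alpha$ denotes a positive constant that may change from line to line.

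A child's $j$th choice is unanimous exactly when its evaluation beats those of her first $j-1$ choices. By the record theorem of Rényi (1962), these events are independent, have probabilities $1/j$, and are independent of her preference.

## 3 Results

We first bound the loss of fair matchings. We then develop an obstruction to efficiency and use it to bound the loss of efficient matchings.

### 3.1 The Loss of Unanimous and Unimprovable Matchings

**Proposition 1.** *Let $n\le m$. W.h.p., every unanimous matching and every unimprovable matching has loss at most $2\ln^2m$. If $n/m\to0$, then w.h.p. they all have loss zero.*

*Proof.* In the Appendix. ∎

A typical child has about $\ln m$ unanimous homes, which is enough to accommodate nearly everyone. Any larger loss is caused by insisting on efficiency.

### 3.2 An Obstruction to Efficiency

**Example 1.** *Two homes can block each other.*

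| Child | Preference | Evaluation | Unanimous homes |
|---|---|---|---|
| $a$ | 1, 2, 3 | 3, 1, 2 | $\{1,3\}$ |
| $b$ | 1, 3, 2 | 2, 1, 3 | $\{1,2\}$ |
| $c$ | 1, 2, 3 | 1, 2, 3 | $\{1\}$ |

The only child for whom home 2 is unanimous prefers home 3, and conversely. No efficient matching fills both homes unanimously.

To find large versions of this example, we generate the market so that the homes that block are independent of the homes that are blocked. Put
$$p_j=\frac{m}{j(m-j+1)},\qquad\text{so that}\qquad \frac1j\le p_j\le\frac1j+\frac1{m-j+1}.$$
Note that $p_1=p_m=1$, that $p_j\le2/3$ otherwise, and that $\sum_jp_j\le2\Lambda$. For each child $c$, draw the following, all independently:

- a *mark* at position $j$ with probability $p_j$, for $j=1,\dots,m$;
- a uniformly random *label* in $H$ for each mark;
- an infinite *stream* $\rho_c(1),\rho_c(2),\dots$ of uniformly random homes.

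Fill her preference list from the top. If position $j$ has a mark whose label is not yet listed, list that label and declare it unanimous. Otherwise, list the first stream entry that is not yet listed and declare it not unanimous. If a mark is preceded by exactly $i$ unmarked positions, its *guards* are $\rho_c(1),\dots,\rho_c(i)$.

**Lemma 1.** *This procedure gives $(\succ_c,H^*(c))$ the correct distribution. Every guard of a mark is listed before that mark's position.*

*Proof.* Condition on everything read before position $j$. Each unlisted home is listed and declared unanimous with probability $p_j/m=\frac1j\cdot\frac1{m-j+1}$. With the remaining probability we use the stream. All entries read so far are listed, so the result is uniform among unlisted homes. This is the distribution in Section 2.2. The second statement holds because, by induction, $\rho_c(1),\dots,\rho_c(i)$ are all listed after $i$ unmarked positions. ∎

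Efficiency and loss depend only on the pairs $(\succ_c,H^*(c))$, so we may assume that the market is generated in this way.

For $S\subseteq H$, call a mark *$S$-open* if it has no guard in $S$. Let $B(S)$ be the set of homes that are not the label of any $S$-open mark. These are the homes *blocked* by $S$, and $B(S)$ grows with $S$. Define the *excess*
$$Y(S)=|B(S)|-|S|.$$
Call two children *rivals* if they have the same label at position 1 and neither has a mark at position 2.

**Lemma 2.** *Let $\mu$ be efficient, and let $T$ be the set of homes that it fills non-unanimously. If $S\subseteq B(S)\setminus T$, then every home in $S$ is vacant. Moreover, no two rivals both have their first stream entry in $S$.*

*Proof.* Suppose that $c$ occupies $h\in S$. Since $h\notin T$, it was listed as the label of one of her marks. Since $h\in B(S)$, that mark has a guard in $S$, which $c$ prefers to $h$. By efficiency, this guard is occupied. Repeating the argument produces a cycle of children who all gain by trading, a contradiction.

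A mark at position 1 has no guards, so the common first choice of two rivals lies outside $B(S)$ and hence outside $S$. If their first stream entries lie in $S$, those entries are their second choices. One rival misses her first choice while her second choice is vacant. This contradicts efficiency. ∎

We search for such a set by removing homes one at a time. Fix an ordering of $H$.

> **Algorithm 1. Peeling with Exceptions $T$**
>
> Start from $S_m=H$.
>
> **Round $s=m,\dots,1$:** If some home in $S_s$ lies in $T$ or outside $B(S_s)$, remove the first such home. Otherwise, say that the algorithm *stalls at size $s$*, and remove the first home in $S_s$. Call the remaining set $S_{s-1}$.

At a stall, $S_s\subseteq B(S_s)\setminus T$. Also, a home that is unblocked stays unblocked as the set shrinks. Therefore, if there is no stall at any size above $s$, then
$$B(S_s)\setminus S_s\subseteq T\qquad\text{and}\qquad Y(S_s)\le|T|.\tag{1}$$

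The *view at $S$* consists of all marks, all labels, and the streams with every entry in $S$ replaced by a blank. It determines $B(S)$ and the view at every superset of $S$. A *removal rule* is any procedure producing $H=S_m\supset\dots\supset S_0=\varnothing$ in which the home removed from $S_s$ is determined by $S_m,\dots,S_s$ and the view at $S_s$. That home receives *index* $s$. Algorithm 1 is a removal rule for each fixed $T$.

**Lemma 3.** *Under any removal rule, the indices of the stream entries are independent, uniform on $\{1,\dots,m\}$, and independent of the marks and labels. Consequently, the sequence $(B(S_s))_s$ has the same distribution under all removal rules.*

*Proof.* We claim that, given $S_m,\dots,S_s$ and the view at $S_s$, the blank entries are independent and uniform on $S_s$. This holds for $s=m$. If it holds for $s$, the next removed home is fixed by the conditioning. Each blank equals that home independently with probability $1/s$, and the other blanks remain independent and uniform on $S_{s-1}$. This proves the claim and the first statement. The second follows because a mark is $S_s$-open exactly when all its guards have index above $s$. ∎

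Write $\binom m{\le K}$ for the number of subsets of $H$ with at most $K$ elements.

**Lemma 4.** *There is an absolute constant $\alpha_0>0$ with the following property. Let $n\le m$ and $n^2/m\to\infty$, and let the integers $K$ and $k$ depend on $n$ and $m$. Suppose that*

*i. w.h.p., for every $T$ with $|T|\le K$, Algorithm 1 stalls at some size at least $k$; and*

*ii. $\binom m{\le K}(1-k^2/m^2)^{\alpha_0n^2/m}\to0$.*

*Then w.h.p. every efficient matching has loss greater than $K$. It suffices that (i) hold after extra independent children are added to the market.*

*Proof.* A child has first label $h$ and no mark at position 2 with probability between $1/(3m)$ and $1/m$. So $h$ is the first choice of two rivals with probability at least $\alpha n^2/m^2$. These events are negatively correlated across homes, since bin counts are negatively associated (Dubhashi and Ranjan 1998). By Chebyshev's inequality, w.h.p. there are at least $\alpha_0n^2/m$ disjoint pairs of rivals among the original children.

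These pairs depend only on marks and labels. Fix $T$. By Lemma 3, each pair independently has both first stream entries in $S_k$ with probability $k^2/m^2$. By (ii), w.h.p. every $T$ with $|T|\le K$ has such a pair.

Now let $\mu$ be efficient with loss at most $K$, and let $T$ be its set of non-unanimously filled homes. By (i), some $S\supseteq S_k$ satisfies $S\subseteq B(S)\setminus T$. This remains true when the extra children are deleted, since deleting children enlarges $B(S)$. The rivals contradict Lemma 2. ∎

### 3.3 The Price of Efficiency

**Proposition 2.** *Let $n=m$ and fix $\eta\in(0,1/18)$. W.h.p., for every $T$ with $|T|\le m^{1/6-3\eta}$, Algorithm 1 stalls at some size at least $m^{2/3-2\eta}$.*

*Proof.* In the Appendix. ∎

The difficulty is that the excess behaves like a random walk with almost no drift. A stall for one fixed $T$ is likely, but not likely enough for a direct union bound over $T$. We instead compare all runs with the run for $T=\varnothing$.

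That run reaches excess $\sqrt k$ at some size $k$ slightly below $m^{2/3}$. Suppose another run reaches size $k$ without stalling. If its set is close to the first set, their excesses are close, which contradicts (1). If the sets are far apart, intersecting them opens many marks that were open for neither. The excess then falls faster than Lemma 3 permits. Both comparisons fail rarely enough for a union bound.

**Theorem 1.** *Let $n\le m$ and $n/m\to\lambda$.*

*i. If $\lambda=1$, then for every fixed $\varepsilon>0$, w.h.p. every efficient matching has loss at least $n^{1/6-\varepsilon}$.*

*ii. If $\lambda<1$ and $m=o(n^2)$, then there is $\beta=\beta(\lambda)>0$ such that w.h.p. the smallest loss of an efficient matching lies between $\beta n^2/m$ and $n^2/m$.*

*Proof.* In the Appendix. ∎

The Theorem also bounds the inefficiency of fair matchings.

**Corollary 1.** *Under the assumptions of Theorem 1, w.h.p. every unanimous or unimprovable matching has a Pareto improvement that strictly benefits at least $n^{1/6-\varepsilon}$ children in case (i), and at least $\beta n^2/(2m)$ children in case (ii).*

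*Proof.* Given such a $\mu$, take an efficient $\mu'$ that all children weakly prefer. Both matchings place everyone. At least $\ell(\mu')-\ell(\mu)$ children change homes, and each of them strictly gains. We may assume $\varepsilon<1/6$. Apply Proposition 1 and Theorem 1 with $\varepsilon/2$. ∎

### 3.4 Existence of Efficient and Unanimous Matchings

When homes are scarce, many children remain unplaced throughout a serial dictatorship. We use them to fill the last homes unanimously. Call the mark of child $c$ at position $j$ *ready* in round $s$ if the first $j-1$ distinct entries of her stream lie outside $S_s$.

> **Algorithm 2. Claiming**
>
> Start from $S_m=H$ and the empty matching.
>
> **Round $s=m,\dots,1$:** Go through the marks that have just become ready, child by child and in increasing position. If a mark's child is unplaced, *draw* its label, and place her in that home if it is vacant.
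>
> Then remove the first occupied home from $S_s$. If there is none, say that the round *fails*, and remove the first home in $S_s$.

**Proposition 3.** *Fix $\varepsilon>0$. If $n\ge(2+\varepsilon)m$, then w.h.p. some efficient matching fills all homes with loss zero.*

*Proof.* In the Appendix. ∎

**Theorem 2.** *The following hold in the random market.*

*i. If $n\le m=o(n^2)$, then w.h.p. no efficient matching is unanimous and no efficient matching is unimprovable.*

*ii. If $n\ge(2+\varepsilon)m$ for a fixed $\varepsilon>0$, or if $m/n^2\to\infty$, then w.h.p. some matching is efficient, unanimous, and unimprovable.*

*Proof.* For (i), it suffices to consider subsequences along which $n/m$ converges. On each, the lower bound in Theorem 1 (with $\varepsilon=1/12$) exceeds the upper bound in Proposition 1.

For (ii), if $m/n^2\to\infty$, then w.h.p. first choices are distinct, and assigning them has all three properties. Otherwise, take the matching from Proposition 3. It is unanimous because $|\kappa(\mu)|=|I^*(\mu)|=m$. An improvement would have to keep the same $m$ children placed. It could then place nobody else, and none of these children has an improver. So the matching is unimprovable. ∎

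## 4 Conclusion

In uniformly random markets with $n\le m=o(n^2)$, no unanimous or unimprovable mechanism can be efficient with more than vanishing probability. In particular, the constrained efficiency of Unanimous Top Trading Cycles cannot be upgraded to efficiency by a better choice of initial matching. With $2+\varepsilon$ children per home, the conflict almost always disappears.

We have not settled existence for $n/2\le m<n$ or for $m$ of order exactly $n^2$. We also do not claim that the exponent $1/6$ is optimal, and the true loss in a balanced market could be larger. Finally, our results are asymptotic and assume independent rankings. They do not estimate the conflict in a small county, or when the caseworker and the algorithm tend to agree.

## References

Ashlagi, I., Y. Kanoria, and J. Leshno (2017). Unbalanced random matching markets: The stark effect of competition. *Journal of Political Economy* 125, 69–98.

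Biró, P. and J. Gudmundsson (2021). Complexity of finding Pareto-efficient allocations of highest welfare. *European Journal of Operational Research* 291, 614–628.

Darling, R. and J. Norris (2005). Structure of large random hypergraphs. *Annals of Applied Probability* 15, 125–152.

Di, C., D. Proietti, E. Telatar, T. Richardson, and R. Urbanke (2002). Finite-length analysis of low-density parity-check codes on the binary erasure channel. *IEEE Transactions on Information Theory* 48, 1570–1579.

Dubhashi, D. and D. Ranjan (1998). Balls and bins: A study in negative dependence. *Random Structures & Algorithms* 13, 99–124.

Feige, U., M. Krivelevich, and D. Reichman (2017). Contagious sets in random graphs. *Annals of Applied Probability* 27, 2675–2697.

Frieze, A. and B. Pittel (1995). Probabilistic analysis of an algorithm in the theory of markets in indivisible goods. *Annals of Applied Probability* 5, 768–808.

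Highsmith, T. (2024). Matching design with algorithms and applications to foster care. Preliminary draft, arXiv:2411.12860.

Holst, L. (1986). On birthday, collectors', occupancy and other classical urn problems. *International Statistical Review* 54, 15–27.

Janson, S., T. Łuczak, T. Turova, and T. Vallier (2012). Bootstrap percolation on the random graph $G_{n,p}$. *Annals of Applied Probability* 22, 1989–2047.

Luby, M. (2002). LT codes. *Proceedings of FOCS*, 271–280.

Ortega, J., G. Ziegler, R. P. Arribillaga, and G. Zhao (2024). The large and likely inefficiency of stable matching mechanisms. arXiv:2407.19831, revised version.

Rényi, A. (1962). Théorie des éléments saillants d'une suite d'observations. *Annales de la Faculté des Sciences de l'Université de Clermont* 8, 7–13.

Scalia-Tomba, G. (1985). Asymptotic final-size distribution for some chain-binomial processes. *Advances in Applied Probability* 17, 477–495.

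Vershynin, R. (2018). *High-Dimensional Probability*. Cambridge University Press.

## A Proofs

We use Bernstein's inequality in the following form (Vershynin 2018, Section 2.8). If $X_1,\dots,X_N\ge0$ are independent and $\mathbb Ee^{X_i/b}\le e^4$, then their sum $X$ satisfies
$$\Pr(|X-\mathbb EX|\ge u)\le2\exp\left(-\alpha\min\{u^2/(Nb^2),\,u/b\}\right).\tag{2}$$
A child's total number of marks satisfies the hypothesis with $b=\Lambda$, because $\exp(2\Lambda(e^{1/\Lambda}-1))\le e^4$. So does any count of a subset of her marks.

### A.1 Fair matchings

**Proof of Proposition 1.** Given its size, $H^*(c)$ is a uniformly random set. For a fixed $W\subseteq H$ of size $xm$, it follows that
$$\Pr(H^*(c)\subseteq W)\le\mathbb E\,x^{|H^*(c)|}=\prod_{j=1}^m\Big(1-\frac{1-x}j\Big)\le\min\{1,ex\}\,m^{x-1}.\tag{3}$$
By considering $a\le m/\ln m$ and $a>m/\ln m$ separately, we also have
$$m^{a/m}/a\le\max\{e/a,\ \ln m/\sqrt m\}\qquad(1\le a\le m/2).\tag{4}$$
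Call $W$ *tight* if it contains $H^*(c)$ for at least $|W|$ children.

**Claim 1:** W.h.p., at most $\ln^2m$ children have a unanimous home in a tight set of size at most $m/2$. If $n/m\to0$, w.h.p. no child does.

By (3) and (4), the expected total size of these tight sets is at most
$$\sum_{1\le a\le m/2}a\binom na\binom ma\Big(\frac{ea}{m}\,m^{a/m-1}\Big)^a\le\sum_{1\le a\le m/2}a\Big(e^3\,\frac nm\,\frac{m^{a/m}}a\Big)^a=O(n/m).$$
Thus w.h.p. they cover at most $\sqrt{\ln m}$ homes, and no homes if $n/m\to0$. Each home is unanimous for a binomial number of children with mean at most $\Lambda$. W.h.p. all these numbers are $O(\ln m)$, which proves the Claim.

Add $m-n$ independent extra children. Let $N(U)$ be the set of original or extra children with a unanimous home in $U$.

**Claim 2:** W.h.p., $|N(U)|>|U|$ whenever $\ln^2m\le|U|\le m/2$.

If $|U|=a$, a child lies in $N(U)$ with probability at most $a\Lambda/m$. By (3), she lies outside it with probability at most $m^{-a/m}$. The expected number of violations of size $a$ is at most
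$$\binom ma\sum_{i\le a}\frac{(a\Lambda)^i}{i!}\,m^{-a(m-a)/m}\le\Big(e^2\Lambda\,\frac{m^{a/m}}a\Big)^a.$$
By (4), the base tends to zero uniformly over the stated range. This proves the Claim.

Now let $\mu$ be an unimprovable matching of the original market. It places every child, since otherwise a vacant home gives an improvement. Draw an arrow from each occupied home to every unanimous home of its occupant. For a child $c$ placed non-unanimously, let $g(c)$ be her favorite member of $I(c,\mu(c))$. By transitivity, $g(c)\in H^*(c)$. Let $W(c)$ be the set of homes reachable from $g(c)$, including $g(c)$.

Suppose that $W(c)$ contains $\mu(c)$ or a vacant home. Take a shortest path from $g(c)$ to such a home. Move $c$ to $g(c)$, and move the occupant of each non-final home one step along the path. Every mover receives a unanimous home and $c$ receives an improver, a contradiction. Hence $W(c)$ omits $\mu(c)$, consists of occupied homes, and is tight.

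Claim 1 bounds the number of $c$ with $|W(c)|\le m/2$. When $n/m\to0$, these are all the cases, so the loss is zero.

For any other $c$, put $U(c)=H\setminus W(c)$. This set contains $\mu(c)$ and all vacant homes, and no arrow enters it from outside. The last two properties are preserved by unions. They also imply $|N(U)|\le|U|$, since $N(U)$ can contain only the $|U|-(m-n)$ occupants of $U$ and the $m-n$ extra children. By Claim 2, each $U(c)$ has size below $\ln^2m$. Taking their union one set at a time and using $2\ln^2m\le m/2$, so does the union. Thus $\ell(\mu)\le2\ln^2m$.

An unimprovable matching exists: take one minimizing $\sum_c|I(c,\mu(c))|$. It remains to show that a unanimous matching $\mu$ has no greater loss. It places every child. If its unanimous pairs were not a maximum matching among all unanimous pairs, an augmenting path would strictly enlarge $I^*(\mu)$. The other children could then be placed arbitrarily, contradicting unanimity. ∎

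### A.2 Three estimates

Let $M(s)$ be the number of $S$-open marks of one child for a fixed set $S$ of size $s$. Put $\delta=s/m$ and $\Psi(s)=\mathbb EM(s)$. By Lemma 3, under any removal rule the total number $N_s$ of $S_s$-open marks is a sum of independent copies of $M(s)$, one per child.

**Lemma A.1.** *The mean $\Psi$ satisfies the following.*

*i. $\Psi(s)\ge\ln(1/\delta)+\delta-e^{-s}$ for $1\le s\le m$.*

*ii. $\Psi(s)\le\ln(1/\delta)+m^{-1/3}$ for $\sqrt m\le s\le m^{2/3}/\ln^3m$.*

*iii. For fixed $x\in(0,1)$, $\Psi(\lceil xm\rceil)\to\psi(x):=(x^{-x/(1-x)}-1)/x$. Moreover, (2) applies to $M(\lceil xm\rceil)$ with $b$ depending only on $x$.*

*Proof.* A mark is open when each earlier position is either marked or contributes a guard outside $S$. Therefore
$$\Psi(s)=\sum_{j=1}^mp_j\prod_{i<j}\big(1-\delta(1-p_i)\big).$$

For (i), this is at least $\sum_{j\le m}(1-\delta)^{j-1}/j$, which settles $\delta=1$. For $\delta<1$, the infinite series equals $\ln(1/\delta)/(1-\delta)\ge\ln(1/\delta)+\delta$. Its tail beyond $m$ is at most $(1-\delta)^m/s\le e^{-s}$.

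For (ii), the product is at most $e^{3\delta\Lambda}e^{-\delta j}$. We have
$$\sum_j\frac{e^{-\delta j}}j\le-\ln(1-e^{-\delta})\le\ln\frac1\delta+\delta,\qquad\sum_{j\le m}\frac{e^{-\delta j}}{m-j+1}\le\frac2s+\Lambda e^{-s/2}.$$
Thus $\Psi(s)\le\ln(1/\delta)+O(\delta\ln^2m+1/s)$, and the error is $o(m^{-1/3})$.

For (iii), the bound $p_i\le2/3$ shows that the $j$th term above and $\Pr(M(s)\ge j)$ are both at most $(1-x/3)^{j-2}$. This gives the exponential moment and permits a termwise limit. With $\theta=x/(1-x)$, the binomial series gives
$$\sum_{j\ge1}\frac{(1-x)^{j-1}}j\prod_{i<j}\Big(1+\frac\theta i\Big)=\frac{x^{-\theta}-1}{\theta(1-x)}=\psi(x).\qquad∎$$

For the rest of this subsection and the next, let $n=m$ and fix $\eta\in(0,1/18)$. Put
$$\mathcal K=\mathbb Z\cap[m^{2/3-2\eta},\,m^{2/3-\eta}],\qquad d=\lceil\sqrt m\rceil.$$
For $k\in\mathcal K$, we have $\sqrt k\le d=o(k)$ and $d^2/k\ge m^{1/3+\eta}$.

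**Lemma A.2.** *Every removal rule satisfies the following, with bounds that do not depend on the rule.*

*i. W.h.p., $Y(S_s)\le m^{1/3}\ln^2m$ for all $s\ge\sqrt m$.*

*ii. W.h.p., $Y(S_k)\ge\sqrt k$ for some $k\in\mathcal K$.*

*iii. With probability at least $1-\exp(-\alpha m^{1/6-2\eta})$, we have $|Y(S_k)-Y(S_{k-i})|\le\sqrt k/4$ for all $k\in\mathcal K$ and $0\le i\le d$.*

*Proof.* Order the marks by the round in which they open, breaking ties by child and position. By Lemma 3, their labels are independent uniform homes, independent of $(N_s)_s$. We use the Poisson embedding of the coupon collector (Holst 1986). Extend the labels to an infinite sequence, and attach them to the arrival times $\Gamma_1<\Gamma_2<\cdots$ of an independent Poisson process of rate $m$.

The first arrival times $E_h$ of the different homes are independent standard exponentials. Hence
$$G(u)=\#\{h:me^{-E_h}<u\}$$
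is the counting function of $m$ independent uniform points in $[0,m]$, and $|B(S_s)|=G(me^{-\Gamma_{N_s}})$.

By (2), with probability at least $1-\exp(-m^{1/4})$, we have $|N_s-m\Psi(s)|\le m^{2/3}$ for all $s$ and $|m\Gamma_i-i|\le m^{2/3}$ for all $i\le3m\Lambda$. On this event $|\Gamma_{N_s}-\Psi(s)|\le2m^{-1/3}$. Lemma A.1 then gives
$$|B(S_s)|\le G\big(se^{-s/m+3m^{-1/3}}\big)\qquad(s\ge\sqrt m),\tag{5}$$
$$|B(S_s)|\ge G\big(se^{-3m^{-1/3}}\big)\qquad(\sqrt m\le s\le m^{2/3}/\ln^3m).\tag{6}$$

For (i), let $u_s$ be the argument of $G$ in (5). By Chernoff's bound, w.h.p. $G(u_s)\le u_s+\sqrt s\ln m$ for all $s\ge\sqrt m$. If $s\le6m^{2/3}$, this gives $Y(S_s)\le O(m^{1/3}\ln m)$. Otherwise $u_s\le se^{-s/(2m)}\le s-s^2/(4m)$, and
$$Y(S_s)\le\sqrt s\ln m-s^2/(4m)\le O(m^{1/3}\ln^{4/3}m).$$

For the other parts, put $\widehat G(u)=G(u)-u$ and $b_k=\lceil4km^{-1/3}\rceil$. Then $b_k=o(\sqrt k)$ uniformly on $\mathcal K$. For $k\in\mathcal K$ and $k-d\le s\le k$, (5) and (6) give
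$$\widehat G(s-b_k)-b_k\le Y(S_s)\le\widehat G(s+b_k)+b_k.\tag{7}$$

For (ii), let $k_0=\max\mathcal K$ and $k(t)=\lceil tk_0\rceil$. For fixed $t\in(0,1]$, eventually $k(t)\in\mathcal K$. Since $k_0\to\infty$ and $k_0/m\to0$, the multinomial central limit theorem shows that $\widehat G(k(t)-b_{k(t)})/\sqrt{k_0}$ converges in finite-dimensional distributions to a standard Brownian motion. By the law of the iterated logarithm at zero, Brownian motion almost surely exceeds $2\sqrt t$ at some rational $t\in(0,1]$. Some finite set of times therefore achieves this with probability as close to one as we wish. Now apply (7).

For (iii), take integers $u,v\in[k-d-b_k,\,k+b_k]$. The variable $|G(u)-G(v)|$ is binomial with mean at most $2d$. Hence $|\widehat G(u)-\widehat G(v)|\le\sqrt k/8$ except with probability $2\exp(-\alpha k/d)$. Take a union bound over $k,u,v$, and use (7) with $2b_k\le\sqrt k/8$. ∎

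**Lemma A.3.** *There is $\alpha_1>0$ such that the following holds w.h.p. For all $k\in\mathcal K$ and all disjoint $Z,D,D'\subseteq H$ with $|Z|\le k$ and $|D|=|D'|=d$, at least $\alpha_1md^2/k^2$ marks have a guard in $D$, a guard in $D'$, and no guard in $Z$.*

*Proof.* Fix the sets and a child, and put $r=\lceil m/k\rceil$. With probability $1-o(1)$, at most $r$ of her first $3r$ positions are marked. With probability at least $1-\prod_{j=3r+1}^{6r}(1-1/j)=1/2$, some position in $(3r,6r]$ is marked. When both occur, she has a mark whose guards are a stream prefix of length between $2r$ and $6r$.

Independently, consider the event that her first $6r$ stream entries avoid $Z$, the first $r$ meet $D$, and the next $r$ meet $D'$. Its probability is at least
$$(1-k/m)^{6r}\big(1-(1-d/m)^r\big)^2\ge\alpha d^2/k^2.$$
So each child independently supplies a suitable mark with probability at least $2\alpha_1d^2/k^2$, for some constant $\alpha_1>0$. By Chernoff's bound, the conclusion fails for these sets with probability at most $\exp(-\alpha md^2/k^2)\le\exp(-\alpha km^{3\eta})$. For each $k$ there are at most $(m+1)^{3k}$ choices of sets, so a union bound finishes the proof. ∎

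### A.3 Stalling for every set of exceptions

**Proof of Proposition 2.** Let $K=\lfloor m^{1/6-3\eta}\rfloor$. The number of pairs $(k,T)$ with $k\in\mathcal K$ and $|T|\le K$ is at most
$$\exp\big(O(m^{1/6-3\eta}\ln m)\big).\tag{8}$$
Fix such a pair. Let $(S_s)$ be the run of Algorithm 1 with no exceptions, let $(S'_s)$ be the run with exceptions $T$, and put $S=S_k$.

We define two *spliced* procedures. The first follows $(S_s)$ down to size $k$, and then removes the remaining homes in the order in which $(S'_s)$ removes them. The second interchanges the two runs.

**Claim 1:** Both spliced procedures are removal rules.

In the second phase of the first procedure, the current set has the form $S\cap S'_v$. Its view determines the views at the supersets $S'_m,\dots,S'_v$. We can therefore simulate the run with exceptions $T$ until it next removes a member of $S$. The other procedure is symmetric. This proves the Claim.

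As $s$ decreases from $m$, the quantity $|S\setminus S'_s|$ rises from zero in steps of at most one. Let $u$ be the largest $s\ge k$ at which it equals $d$, if there is one. In that case, put
$$Z=S\cap S'_u,\qquad Q=B(S)\cap B(S'_u).$$
Call a mark *new* if it is $Z$-open but neither $S$-open nor $S'_u$-open. The set $B(Z)$ is contained in $Q$ and contains no label of a new mark.

**Claim 2:** Except with probability $\exp(-\alpha m^{1/3})$, the following implication holds. If $u$ exists, $|Q|\ge k/2$, and there are at least $\alpha_1md^2/k^2$ new marks, then
$$|B(Z)|\le|Q|-\alpha_1d^2/(8k).$$

Expose all marks and streams, but no labels. Run the first peeling down to size $k$. Run the second down to size $u$, or to size $k$ if $u$ does not exist. Expose a label only when its mark is open for a current set. This is all that the runs require. When $u$ exists, the exposed labels are exactly those of the $S$-open and $S'_u$-open marks. They determine $Q$, while the labels of the new marks remain independent and uniform.

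Expose these labels one at a time. Until $k/4$ members of $Q$ have appeared, each label is a further member of $Q$ with probability at least $k/(4m)$. The number of members that appear thus stochastically dominates the minimum of $k/4$ and a binomial variable with mean at least $\alpha_1d^2/(4k)$. Since $m^{1/3}\le d^2/k=o(k)$, Chernoff's bound proves the Claim.

By (8), w.h.p. Claim 2 holds for all pairs $(k,T)$, and Lemma A.2(iii) holds for all spliced rules. W.h.p. Lemma A.3 also holds, as do parts (i) and (ii) of Lemma A.2 for the single run $(S_s)$. Assume all these events. The rest of the argument is deterministic.

Choose $k\in\mathcal K$ so that $S=S_k$ has $Y(S)\ge\sqrt k$. We first show that
$$|B(S)\setminus S|\le1+m^{1/3}\ln^2m.\tag{9}$$
If $(S_s)$ has no stall above size $k$, the left side is zero by (1). Otherwise, let $s>k$ be the size of its last such stall. Then $S_s\subseteq B(S_s)$, so $|B(S_s)\setminus S_s|=Y(S_s)$. One more blocked home is removed in that round, and only unblocked homes are removed from then until size $k$. Lemma A.2(i) gives (9).

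Suppose, for a contradiction, that for some $T$ with $|T|\le K$ the run $(S'_s)$ has no stall at any size at least $k$.

*Case 1: $|S\setminus S'_k|<d$.* Both spliced rules reach $S\cap S'_k$ in fewer than $d$ steps after size $k$. One starts from $S$ and the other from $S'_k$. Two applications of Lemma A.2(iii) give
$$Y(S'_k)\ge Y(S)-\sqrt k/2\ge\sqrt k/2>K.$$
This contradicts (1).

*Case 2: $|S\setminus S'_k|\ge d$.* Then $u$ exists, and the first spliced rule reaches $Z$ exactly $d$ steps after $S$. By Lemma A.2(iii),
$$Y(Z)\ge Y(S)-\sqrt k/4>0.\tag{10}$$
In particular, $|Q|\ge|B(Z)|>k-d\ge k/2$.

Put $D=S\setminus S'_u$. Since $u\ge k$, we can choose $D'\subseteq S'_u\setminus S$ of size $d$. Every mark supplied by Lemma A.3 for $Z,D,D'$ is new, so Claim 2 applies. By (1),
$$Q\subseteq Z\cup(B(S)\setminus S)\cup T.$$
Combining this with (9) and Claim 2 gives
$$Y(Z)\le1+m^{1/3}\ln^2m+K-\alpha_1d^2/(8k)<0,$$
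because $d^2/k\ge m^{1/3+\eta}$. This contradicts (10). ∎

### A.4 Efficient matchings

**Proof of Theorem 1.** We verify the conditions of Lemma 4 in three cases.

*Case $\lambda=1$.* We may assume $\varepsilon<1/6$. Take $\eta=\varepsilon/3$, $K=\lfloor m^{1/6-3\eta}\rfloor$, and $k=\lceil m^{2/3-2\eta}\rceil$. After adding $m-n$ extra children, Proposition 2 gives condition (i). The expression in condition (ii) is at most
$$\exp\big(O(m^{1/6-3\eta}\ln m)-\alpha m^{1/3-4\eta}\big)\to0.$$
So w.h.p. every efficient matching has loss at least $K+1\ge n^{1/6-\varepsilon}$.

*Case $0<\lambda<1$.* Since $\psi(x)/\ln(1/x)\to1$ as $x\to0$, we can fix $x\in(0,1/3)$ with $\lambda\psi(x)<\ln(1/(3x))$. Put $k=\lceil xm\rceil$ and fix $T$. By Lemma A.1(iii) and (2), $N_k\le m\ln(1/(3x))$ except with probability $e^{-\alpha m}$.

This many independent labels miss at least $(3x-o(1))m$ homes in expectation. Changing one label changes that count by at most one. By the bounded differences inequality, $|B(S_k)|>2xm$, and hence $Y(S_k)>xm/2$, except with probability $e^{-\alpha m}$. The constant does not depend on $T$.

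Take $K=\lfloor\beta m\rfloor$ with $\beta<x/2$. Then $\binom m{\le K}\le(e/\beta)^{\beta m}$. For small enough $\beta$, a union bound and (1) give condition (i). Condition (ii) also holds for small $\beta$, since its second factor is at most $e^{-\alpha m}$. The loss is therefore at least $\beta m\ge\beta n^2/m$.

*Case $\lambda=0$.* Put $k=m-3n$ and $K=\lfloor\beta n^2/m\rfloor$, with $\beta=\alpha_0/3$. Then
$$\ln\binom m{\le K}\le(2\beta+o(1))\,\frac{n^2}m\ln\frac mn=o(n).\tag{11}$$
Fix $T$. Since $\psi(1/2)=2$, Lemma A.1(iii) and (2) give $N_k\le N_{\lceil m/2\rceil}\le5n/2$ except with probability $e^{-\alpha n}$. On this event $Y(S_k)\ge n/2>K$. A union bound and (1) give condition (i). Condition (ii) follows from (11), from $2\beta<\alpha_0$, and from $1-k^2/m^2\le6n/m$.

Finally, we prove the upper bound in part (ii). For each home that is someone's first choice, select one such child. Run serial dictatorship with the selected children first. The outcome is efficient, and first choices are unanimous. Its loss is thus at most the number of pairs of children with a common first choice. This number is a sum of pairwise independent indicators, with mean $\binom n2/m\to\infty$. By Chebyshev's inequality it is at most $n^2/m$ w.h.p. ∎

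### A.5 Scarce homes

**Proof of Proposition 3.** Run Algorithm 2 on $n'=\lceil(2+\varepsilon)m\rceil$ of the children. Readiness is determined by the current view, so the algorithm is a removal rule.

**Claim 1:** If no round fails, the outcome fills all homes, is efficient, and has loss zero.

In this case every home outside the current set is occupied, so all homes are eventually filled. Suppose that $c$ is placed through her mark at position $j$, and consider the home at a position $i<j$ of her list. If it came from a label, that label was drawn earlier, so the home is occupied. If it came from the stream, it is among her first $i$ distinct stream entries. It is then outside the current set and again occupied.

Her new home was vacant, so it differs from all these homes. It is therefore listed at position $j$, is unanimous, and is her favorite vacant home. The outcome is that of a serial dictatorship with the unplaced children last. This proves the Claim.

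Fix $s$. By Lemma 3, the distinct indices in each stream form independent uniform permutations $\pi_c$ of $\{1,\dots,m\}$. The placements depend only on these permutations, the marks, and the labels. Let $J$ be the position in $\pi_c$ of the first entry that is at most $s$. The marks of $c$ that are ready by round $s$ are those at positions $j\le J$. Their expected number is at least
$$w_s:=\sum_j\frac{\Pr(J\ge j)}j\ \ge\ \max\{1,\ \Lambda_m-\Lambda_s\}.\tag{12}$$
To see the last bound, note that $\sum_j\Pr(J>j)/j$ is the expected number of left-to-right minima of $\pi_c$ before position $J$. These are exactly the left-to-right minima with value $i>s$, and value $i$ is one with probability $1/i$.

Let $X_s$ be the number of labels drawn through round $s$.

**Claim 2:** W.h.p., $X_s\ge(1+\varepsilon/2)mw_s$ for all $s$.

A ready mark goes undrawn only if its child was placed through an earlier mark, say at position $j$. The run through round $s$ does not depend on that child's marks after $j$, or on $\pi_c$ beyond its first $j-1$ entries, all of which exceed $s$. Condition on the run and on all data other than these unused parts. The unused parts keep their conditional distributions and are independent across children.

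This child's expected number of undrawn ready marks is at most
$$\sum_{l=j+1}^m\Big(\frac1l+\frac1{m-l+1}\Big)\Pr(J\ge l\mid J\ge j).$$
The hazard rate $\Pr(J=l\mid J\ge l)=s/(m-l+1)$ increases in $l$. Hence $\Pr(J\ge j+i\mid J\ge j)\le\Pr(J\ge1+i)$, and the terms with $1/l$ sum to at most $w_s-1$. The hazard formula shows that the other terms sum to at most $1/s$. The total is at most $w_s$.

At most $m$ children are placed. Apply (2) to the ready marks and, conditionally, to the undrawn ones. A union bound over $s$ gives, w.h.p.,
$$X_s\ge(n'-m)w_s-2m^{2/3}\ge(1+\varepsilon/2)mw_s.$$
This proves the Claim.

The drawn labels are independent and uniform, because the choice of the next mark depends only on marks, indices, and previously drawn labels. Extend them to an infinite sequence. Let $\tau_s$ be the number of draws needed to see $m-s+1$ distinct homes. It is a sum of independent geometric variables with success probabilities $i/m$ for $i=m,\dots,s$. By (12),
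$$\mathbb E\tau_s\le m(w_s+1/s),\qquad\operatorname{Var}\tau_s\le2m^2/s.$$
By Kolmogorov's maximal inequality, w.h.p. $|\tau_s-\mathbb E\tau_s|$ is at most $m^{7/8}$ for all $s\ge\sqrt m$, and at most $m\sqrt{\ln m}$ for all $s$. For $s<\sqrt m$, (12) gives $w_s\ge\frac12\ln m-1$. Thus, w.h.p. and uniformly in $s$,
$$\tau_s\le(1+o(1))mw_s\le X_s.$$
Every drawn home is occupied. So at least $m-s+1$ homes are occupied after the draws of round $s$, and one of them lies in $S_s$. No round fails, and Claim 1 completes the proof. ∎
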